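\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\scE}{\mathscr{E}}
\newcommand{\HB}{\mathtt{HB}}
\newcommand{\THB}{\mathtt{THB}}
\newcommand{\PTHB}{\mathtt{PTHB}}
\newcommand{\descent}{\mathtt{descent}}
\newcommand{\done}{\mathtt{done}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
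\newtheorem{assumption}{Assumption}

\title{A short proof of accelerated rates\\ for non-convex optimization on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criscitiello and Boumal proved that $\tilde O(\epsilon^{-7/4})$ first-order queries suffice to find approximate first- and second-order critical points of a function with Lipschitz gradient and Hessian on a Riemannian manifold.
We give a short, self-contained proof.
It studies one linear recurrence: the heavy-ball method without friction, applied to the quadratic model in a tangent space through finite differences of gradients.
Summing the recurrence in three ways gives, in turn, cost decrease, a small gradient and a bound on negative eigenvalues.
The only curvature estimate required is an elementary bound on Jacobi fields.
The argument also strengthens the result.
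The query count no longer depends on curvature, no bound on the derivative of curvature is needed, and the sixth power of a logarithm drops to power zero for first-order points and power one for second-order points.
\end{abstract}

\section{Introduction}

Let $f$ be a twice continuously differentiable function on a Riemannian manifold $\calM$.
This paper concerns the number of gradient evaluations needed to reach an approximate critical point of
\begin{align}
	\min_{x\in\calM} f(x). \tag{P}\label{eq:P}
\end{align}
Gradient descent needs on the order of $\epsilon^{-2}$ of them to bring the gradient norm below $\epsilon$.
In Euclidean space, momentum lowers this to $\tilde O(\epsilon^{-7/4})$ when the gradient and the Hessian are both Lipschitz continuous \citep{carmon2017,jin2018}.
\citet{cb} obtained the same rate on manifolds.
Their algorithms query the \emph{pullbacks} $\hat f_x=f\circ\Exp_x$, which are functions on the tangent spaces $\T_x\calM$.

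Their proof has two long parts.
The first shows that pullbacks inherit Lipschitz properties from $f$, by estimating second derivatives of the exponential map.
The second adapts the analysis of \citet{jin2018} to pullbacks.
It involves a safeguard against non-convexity, a splitting of the Hessian's spectrum, estimates on powers of $2\times2$ matrices and a coupling of two trajectories.

With a different algorithm, both parts can be avoided.
We apply momentum to the quadratic model of $f$ at $x$, and use the pullback only to approximate products with $\Hess f(x)$.
We then watch whether the velocity crosses a geometrically growing threshold.
If it does, conservation of energy provides a descent step.
If it does not, an average of the iterates is nearly critical.
In that case the Hessian is also unlikely to have a very negative eigenvalue, since the corresponding mode would have outgrown the threshold.
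These three facts make up Lemma~\ref{lem:main}, whose proof takes about a page.

We work under the following assumption, with Lipschitz continuity defined in Section~\ref{sec:tools}.
It is assumption A1 of \citet{cb} without their bound $F$ on the covariant derivative of the curvature tensor.
\begin{assumption}\label{assu:main}
	The manifold $\calM$ is complete, with sectional curvatures in $[-K,K]$.
	The function $f$ satisfies $f\geq\flow$.
	Its gradient and Hessian are Lipschitz continuous with constants $L>0$ and $\rho>0$, respectively.
\end{assumption}

\subsection*{Main optimization results}

Call $x$ an \emph{$\epsilon$-FOCP} of \eqref{eq:P} if $\|\grad f(x)\|\leq\epsilon$, and an \emph{$(\epsilon,\epsilon')$-SOCP} if in addition $\lmin(\Hess f(x))\geq-\epsilon'$.
As in \citep{cb}, algorithms know the constants in the assumption, and can evaluate $f$, $\Exp$ and the pullback gradients $\nabla\hat f_x(s)$ exactly.
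The notations $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.
Given $x_0\in\calM$ and $\epsilon>0$, put
\begin{align}
	\Delta=f(x_0)-\flow, &&
	T=\left(1+\frac{L^{1/2}}{(\rho\epsilon)^{1/4}}\right)\left(1+\frac{\Delta\,\rho^{1/2}}{\epsilon^{3/2}}\right). \label{eq:T}
\end{align}
Once $\epsilon$ is small enough for both fractions to be at least $1$, we have $T\leq4\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$.

\begin{theorem}\label{thm:focp}
	Under Assumption~\ref{assu:main}, for all $x_0\in\calM$ and $\epsilon>0$, a deterministic algorithm ($\THB$) returns an $\epsilon$-FOCP after $O(T)$ pullback gradient queries and evaluations of $\Exp$.
\end{theorem}

\begin{theorem}\label{thm:socp}
	Under Assumption~\ref{assu:main}, let $d=\dim\calM$, $x_0\in\calM$, $0<\epsilon\leq L^2/\rho$, $\delta\in(0,1)$ and $\Delta_f\geq\max(\Delta,\sqrt{\epsilon^3/\rho})$.
	A randomized algorithm ($\PTHB$) always returns an $\epsilon$-FOCP after
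	\begin{align*}
		O\!\left(T\log\frac{2dL\Delta_f}{\epsilon^2\delta}\right)
	\end{align*}
	pullback gradient queries and evaluations of $\Exp$.
	With probability at least $1-\delta$, its output is an $(\epsilon,\sqrt{\rho\epsilon})$-SOCP.
\end{theorem}

Neither algorithm queries Hessians or function values.
The corresponding results of \citet[Thms.~1.3 and~1.6]{cb} have $\hat\rho=\rho+L\sqrt K$ in place of $\rho$, carry a logarithm to the sixth power, and restrict $\epsilon$ in terms of $K$ and $F$.
Section~\ref{sec:discussion} derives their bounds from ours, and identifies a lower-order term that has to be added to their first-order bound.
Appendix~\ref{app:retractions} treats their setting of general retractions.

\subsection*{Related literature}

In Euclidean space, \citet{lilin} gave an elementary proof of the first-order rate, without logarithms, by combining restarts with averaging.
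\citet{marumo} did so for the heavy-ball method of \citet{polyak} with momentum parameter equal to $1$.
These are the closest precedents for parts 1 and 2 of Lemma~\ref{lem:main}, and we take the frictionless recurrence and the averaging from them.
The energy identity in part~1 is the classical one for the St\"ormer--Verlet scheme \citep{hlw}; see \citep{orvieto} for its use in convex optimization.
Both Euclidean analyses assume Lipschitz properties of the function on which the method runs, so applying them to $\hat f_x$ would again require a regularity theory for pullbacks.
For second-order points, Li and Lin follow the proof of \citet{jin2018} and keep its sixth power of a logarithm.

Negative eigenvalues can be detected with differences of gradients \citep{neon,neon2}.
\citet{zhangli} add a routine of this kind to the method of Jin et al.\ to lower the power of the logarithm.
Here no separate routine is needed: we only perturb the linear term of the model at random, a device used by \citet{carmonduchi}.

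With Hessian-vector products, the rate $\tilde O(\epsilon^{-7/4})$ is attained by Krylov methods \citep{carmonduchi,royer}, also on manifolds \citep{arc,zhangjiang}.
Replacing such products by finite differences is a standard idea; see for example \citep{carmon2018}.
\citet[\S8]{cb} raise it as a possible route to curvature-free rates, and leave open whether curvature would reappear.
Our theorems show that it need not reappear in the query count.
The ingredient we add to these ideas is the growing threshold, paired with a rescaling of the descent step.
It lets one recurrence do all three jobs, and it absorbs the finite-difference errors without a stability analysis.

\section{Riemannian tools and finite differences of pullback gradients}\label{sec:tools}

For $s\in\T_x\calM$, let $P_s$ be parallel transport along $t\mapsto\Exp_x(ts)$ from $x$ to $y=\Exp_x(s)$.
It is an isometry, with inverse $P_s^*$.
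Write $H=\Hess f(x)$.
The Lipschitz conditions in Assumption~\ref{assu:main} mean that, for all $x$ and $s$,
\begin{align*}
	\|P_s^*\grad f(y)-\grad f(x)\|\leq L\|s\|, &&
	\|P_s^*\Hess f(y)P_s-H\|\leq\rho\|s\|.
\end{align*}
The first gives $\|H\|\leq L$.
The second gives
\begin{align}
	\lmin(\Hess f(y)) &\geq \lmin(H)-\rho\|s\|, \label{eq:taylor2}\\
	\|P_s^*\grad f(y)-\grad f(x)-Hs\| &\leq \tfrac{\rho}{2}\|s\|^2, \label{eq:taylor1}\\
	f(y)-f(x)-\inner{\grad f(x)}{s}-\tfrac12\inner{s}{Hs} &\leq \tfrac{\rho}{6}\|s\|^3, \label{eq:taylor0}
\end{align}
where the last two lines follow by integrating once and twice along the geodesic.

Curvature enters only through the next lemma.
Its proof contains a crude form of the comparison between $\D\Exp_x(s)$ and $P_s$ in \citep[Prop.~2.8]{cb}.

\begin{lemma}\label{lem:geometry}
	Let $C_x=\rho+L\sqrt K+K\|\grad f(x)\|$. If $K\|s\|^2\leq1$, then
	\begin{align*}
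		\|\nabla\hat f_x(s)-\grad f(x)-Hs\|\leq C_x\|s\|^2.
	\end{align*}
\end{lemma}
\begin{proof}
	Let $c(t)=\Exp_x(ts)$ and $w\in\T_x\calM$.
	The field $J(t)=\D\Exp_x(ts)[tw]$ solves the Jacobi equation $\D_t^2J+\mathcal{R}(J,c')c'=0$ with $J(0)=0$ and $\D_tJ(0)=w$, where $\mathcal{R}$ is the curvature tensor \citep[Prop.~10.10]{lee}.
	The operator $z\mapsto\mathcal{R}(z,c')c'$ is self-adjoint, so the bound on sectional curvatures bounds its norm by $K\|s\|^2$.
	Hence $a(t)=P_{ts}^*J(t)$ satisfies $a(0)=0$, $a'(0)=w$ and $\|a''\|\leq K\|s\|^2\|a\|$.
	With $m=\max_{[0,1]}\|a\|$, integrating twice gives
	\begin{align*}
		\|a(t)-tw\|\leq\tfrac12K\|s\|^2m \qquad\text{for } t\in[0,1].
	\end{align*}
	Thus $m\leq\|w\|+m/2$, that is, $m\leq2\|w\|$.
	Taking $t=1$ yields $\|\D\Exp_x(s)-P_s\|\leq K\|s\|^2$.
	Therefore $\nabla\hat f_x(s)=\D\Exp_x(s)^*\grad f(y)$ differs from $P_s^*\grad f(y)$ by at most $K\|s\|^2(\|\grad f(x)\|+L\|s\|)$.
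	Conclude with \eqref{eq:taylor1} and $K\|s\|\leq\sqrt K$.
\end{proof}

Given an accuracy $\omega>0$, let $h=\min(1/\sqrt K,\,\omega/C_x)$, with $1/0=\infty$.
Define $\tilde H_x(0)=0$ and
\begin{align}
	\tilde H_x(s)=\frac{\|s\|}{h}\left(\nabla\hat f_x\!\left(\frac{hs}{\|s\|}\right)-\grad f(x)\right)\qquad\text{for } s\neq0. \label{eq:fd}
\end{align}
Once $\grad f(x)=\nabla\hat f_x(0)$ is known, evaluating $\tilde H_x$ takes at most one query.
By Lemma~\ref{lem:geometry},
\begin{align}
	\|\tilde H_x(s)-Hs\|\leq\omega\|s\| \qquad\text{for all } s\in\T_x\calM. \label{eq:fderror}
\end{align}

\section{Parameters for $\THB$ and $\PTHB$}\label{sec:params}

The tolerance $\epsilon$ determines an eigenvalue scale $\gamma$, a length scale $r$ and a time scale $n$:
\begin{align*}
	\gamma=\frac{\sqrt{\rho\epsilon}}{10}, &&
	r=\frac{\gamma}{16\rho}, &&
	n=\left\lceil\sqrt{L/\gamma}\,\right\rceil, &&
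	\theta=\frac1n, &&
	\Lambda=\gamma n^2.
\end{align*}
Given an integer $\chi\geq1$, equal to $1$ for $\THB$ and chosen in Section~\ref{sec:socp} for $\PTHB$, we also set
\begin{align*}
	N=\chi n, &&
	\omega=\frac{2^{-\chi}\gamma}{6}, &&
	R_k=(1+\theta)^kr, &&
	\sigma=\frac{\gamma r}{16}, &&
	\scE=\frac{\gamma r^2}{24}.
\end{align*}
We use the following immediate relations freely:
\begin{align*}
	\Lambda\geq L, && \Lambda\theta^2=\gamma, && \omega\leq\frac{\gamma}{12}, &&
	2\leq(1+\theta)^n\leq\frac{11}{4}, && \gamma r=\frac{\epsilon}{1600}.
\end{align*}
Also, $\scE=\Theta(\sqrt{\epsilon^3/\rho})$, so that $n(1+\Delta/\scE)=O(T)$.

\section{The heavy-ball method in a tangent space}\label{sec:hb}

Algorithm~\ref{algo:HB} runs the heavy-ball method without friction on the quadratic
\begin{align*}
	q(s)=\inner{g}{s}+\tfrac12\inner{s}{Hs},
\end{align*}
where $g\in\T_x\calM$ is given.
Its analysis uses only \eqref{eq:fderror} and the fact that $H$ is self-adjoint with $\|H\|\leq L$.

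\begin{algorithm}[ht]
	\caption{$\HB(x,g)$ with $x\in\calM$ and $g\in\T_x\calM$}\label{algo:HB}
	\begin{algorithmic}[1]
		\State $s_0=v_0=0$
		\For{$k=0,\ldots,N-1$}
			\State $v_{k+1}=v_k-\frac1\Lambda\big(g+\tilde H_x(s_k)\big)$ \ and \ $s_{k+1}=s_k+v_{k+1}$
			\If{$\|v_{k+1}\|>\theta R_k$}
				\State $s=\pm\dfrac{\theta r}{\|v_{k+1}\|}\cdot\dfrac{s_k+s_{k+1}}{2}$, with the sign chosen so that $\inner{g}{s}\leq0$
				\State \textbf{return} $(s,\descent)$
			\EndIf
		\EndFor
		\State \textbf{return} $(s,\done)$ with $s=\frac1n(s_0+\cdots+s_{n-1})$ \Comment{first $n$ iterates only}
	\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:main}
	The vector $s$ returned by $\HB(x,g)$ satisfies $\|s\|\leq2r$. Moreover:
	\begin{enumerate}
		\item If the flag is $\descent$, then $q(s)\leq-\gamma r^2/4$.
		\item If the flag is $\done$, then $\|g+Hs\|\leq3\gamma r$.
		\item If the flag is $\done$, then $|\inner{u}{g}|\leq9n^22^{-\chi}\gamma r$ for every unit eigenvector $u$ of $H$ with eigenvalue at most $-9\gamma$.
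	\end{enumerate}
\end{lemma}
\begin{proof}
	Set $s_{-1}=0$ and $\zeta_j=\tilde H_x(s_j)-Hs_j$.
	Then $v_j=s_j-s_{j-1}$, and the iterates obey
	\begin{align}
		\Lambda(v_{j+1}-v_j)+g+Hs_j=-\zeta_j, \qquad \|\zeta_j\|\leq\omega\|s_j\|. \label{eq:rec}
	\end{align}
	If the threshold is not crossed in iterations $0,\ldots,k-1$, then
	\begin{align}
		\|s_k\|\leq\sum_{j=1}^{k}\|v_j\|\leq\sum_{j=0}^{k-1}\theta R_j=R_k-r. \label{eq:path}
	\end{align}

	\emph{Part 1.}
	Say the threshold is crossed in iteration $k$.
	Write $v=v_{k+1}$, $z=\frac12(s_k+s_{k+1})$ and $R=\|v\|/\theta>R_k$.
	Take the inner product of \eqref{eq:rec} with $v_{j+1}+v_j=s_{j+1}-s_{j-1}$ and sum over $j=0,\ldots,k$.
	Each term on the left telescopes:
	\begin{align*}
		\Lambda\|v\|^2+2\inner{g}{z}+\inner{Hs_k}{s_{k+1}}=-\sum_{j=0}^k\inner{\zeta_j}{v_{j+1}+v_j}.
	\end{align*}
	Since $\inner{Hs_k}{s_{k+1}}=\inner{z}{Hz}-\frac14\inner{v}{Hv}$, the left side is at least $2q(z)+\frac34\Lambda\|v\|^2=2q(z)+\frac34\gamma R^2$.
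	By \eqref{eq:path}, the right side is at most $\omega R(2R+\theta R)\leq\frac14\gamma R^2$.
	Hence $q(z)\leq-\gamma R^2/4$.
	Also, $\|z\|\leq\|s_k\|+\|v\|\leq2R$.
	The output is $s=\pm tz$ with $t=r/R\leq1$, so $\|s\|\leq2r$ and
	\begin{align*}
		q(s)=-t|\inner{g}{z}|+\tfrac12t^2\inner{z}{Hz}\leq t^2q(z)\leq-\gamma r^2/4.
	\end{align*}

	\emph{Part 2.}
	Now \eqref{eq:path} holds for all $k\leq N$.
	For $k\leq n$ we have $R_k\leq\frac{11}{4}r$ and so $\|s_k\|\leq2r$.
	In particular, $\|s\|\leq2r$.
	Averaging \eqref{eq:rec} over $j=0,\ldots,n-1$ gives
	\begin{align*}
		\|g+Hs\|\leq\frac{\Lambda\|v_n\|}{n}+2\omega r\leq\Lambda\theta^2R_{n-1}+2\omega r\leq\left(\frac{11}{4}+\frac16\right)\gamma r\leq3\gamma r.
	\end{align*}

	\emph{Part 3.}
	Let $Hu=-\lambda u$ with $\lambda\geq9\gamma$, and define $\mu>1$ by $\mu+1/\mu=2+\lambda/\Lambda$.
	Then $(\mu-1)^2=\mu\lambda/\Lambda\geq9\theta^2$, so $\mu\geq1+3\theta\geq(1+\theta)^2$.
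	With $b_j=\inner{u}{s_j-s_{j-1}/\mu}$, the component of \eqref{eq:rec} along $u$ reads
	\begin{align*}
		\Lambda(b_{j+1}-\mu b_j)+\inner{u}{g}=-\inner{u}{\zeta_j}.
	\end{align*}
	Multiply by $\mu^{-j}$ and sum over $j=0,\ldots,N-1$.
	Since $b_0=0$, this telescopes to
	\begin{align*}
		\inner{u}{g}\sum_{j=0}^{N-1}\mu^{-j}=-\Lambda\mu^{1-N}b_N-\sum_{j=0}^{N-1}\mu^{-j}\inner{u}{\zeta_j}.
	\end{align*}
	The sum on the left is at least $1$.
	By \eqref{eq:path}, $|b_N|\leq2R_N$ and $\|\zeta_j\|\leq\omega R_j$.
	Therefore
	\begin{align*}
		|\inner{u}{g}| &\leq2\Lambda r(1+\theta)^{2-N}+\omega r\sum_{j\geq0}(1+\theta)^{-j}\\
		&\leq8\Lambda r\,2^{-\chi}+(n+1)\omega r\leq9n^22^{-\chi}\gamma r. \qedhere
	\end{align*}
\end{proof}

\section{First-order critical points}\label{sec:focp}

The \emph{tangent heavy-ball} method $\THB$ follows the steps proposed by $\HB$ until the flag is $\done$.
Its perturbed version $\PTHB$ differs only in the value of $\chi$ and in a random shift of the gradient.
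Algorithm~\ref{algo:THB} describes both.

\begin{algorithm}[ht]
	\caption{$\THB(x_0)$ and $\PTHB(x_0)$ with $x_0\in\calM$}\label{algo:THB}
	\begin{algorithmic}[1]
		\State $x\gets x_0$
		\Repeat
			\State $\THB$: set $\xi=0$. \ $\PTHB$: draw $\xi$ uniformly from $\{\xi\in\T_x\calM:\|\xi\|\leq\sigma\}$.
			\State $(s,\mathrm{flag})\gets\HB(x,\grad f(x)+\xi)$
			\State $x\gets\Exp_x(s)$
		\Until{$\mathrm{flag}=\done$}
		\State \textbf{return} $x$
	\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:focp} is the case $\chi=1$, $\xi=0$ of the next statement.

\begin{theorem}\label{thm:count}
	For any integer $\chi\geq1$ and any perturbations of norm at most $\sigma$, Algorithm~\ref{algo:THB} returns an $\epsilon$-FOCP after at most $1+\Delta/\scE$ calls to $\HB$.
	It uses $O(\chi T)$ pullback gradient queries and evaluations of $\Exp$.
\end{theorem}
\begin{proof}
	By Proposition~\ref{prop:step} below, every call but the last decreases $f$ by at least $\scE$, and the last one leads to an $\epsilon$-FOCP.
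	Since $f\geq\flow$, at most $\Delta/\scE$ calls are of the first kind.
	Each call costs $O(\chi n)$ queries and evaluations, and $n(1+\Delta/\scE)=O(T)$.
\end{proof}

\begin{proposition}\label{prop:step}
	Let $g=\grad f(x)+\xi$ with $\|\xi\|\leq\sigma$, let $s$ be returned by $\HB(x,g)$, and let $y=\Exp_x(s)$.
	If the flag is $\descent$, then $f(y)\leq f(x)-\scE$.
	If the flag is $\done$, then $\|\grad f(y)\|\leq4\gamma r\leq\epsilon$.
\end{proposition}
\begin{proof}
	Recall that $\|s\|\leq2r$ and $\rho r\leq\gamma/16$.
	In the first case, \eqref{eq:taylor0} and part 1 of Lemma~\ref{lem:main} give
	\begin{align*}
		f(y)-f(x)\leq q(s)-\inner{\xi}{s}+\tfrac\rho6\|s\|^3\leq\left(-\tfrac14+\tfrac18+\tfrac1{12}\right)\gamma r^2=-\scE.
	\end{align*}
	In the second case, \eqref{eq:taylor1} and part 2 give
	\begin{align*}
		\|\grad f(y)\|\leq\|g+Hs\|+\|\xi\|+\tfrac\rho2\|s\|^2\leq\left(3+\tfrac1{16}+\tfrac18\right)\gamma r\leq4\gamma r. &\qedhere
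	\end{align*}
\end{proof}

\section{Second-order critical points}\label{sec:socp}

For $\PTHB$, set
\begin{align}
	M=1+\frac{\Delta_f}{\scE}, && \chi=\left\lceil\log_2\frac{144\,d\,n^2M}{\delta}\right\rceil. \label{eq:chi}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:socp}]
	The hypotheses on $\epsilon$ and $\Delta_f$ give $n^2=O(L/\sqrt{\rho\epsilon})$, $M=O(\Delta_f\sqrt{\rho/\epsilon^3})$ and $L\Delta_f/\epsilon^2\geq1$.
	Hence $\chi=O\big(\log\frac{2dL\Delta_f}{\epsilon^2\delta}\big)$, and Theorem~\ref{thm:count} provides the query bound and the $\epsilon$-FOCP.

	Say that a call to $\HB$ at $x$ \emph{fails} if its flag is $\done$ although $\lmin(\Hess f(x))\leq-9\gamma$.
	There are at most $M$ calls.
	By Proposition~\ref{prop:fail} below, each one fails with probability at most $\delta/M$, conditionally on the past.
	Thus, with probability at least $1-\delta$, no call fails.
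	In that event the last call is made at a point $x$ with $\lmin(\Hess f(x))>-9\gamma$.
	By \eqref{eq:taylor2}, the output $y$ then satisfies
	\begin{align*}
		\lmin(\Hess f(y))\geq-9\gamma-2\rho r\geq-10\gamma=-\sqrt{\rho\epsilon}. &\qedhere
	\end{align*}
\end{proof}

\begin{proposition}\label{prop:fail}
	Suppose $\lmin(H)\leq-9\gamma$, and let $\xi$ be uniform in the ball of radius $\sigma$ centered at the origin of $\T_x\calM$.
	Then $\HB(x,\grad f(x)+\xi)$ has flag $\done$ with probability at most $\delta/M$.
\end{proposition}
\begin{proof}
	Fix a unit eigenvector $u$ for $\lmin(H)$ and let $t=9n^22^{-\chi}\gamma r$.
	By part 3 of Lemma~\ref{lem:main}, the flag $\done$ forces $|\inner{u}{\grad f(x)+\xi}|\leq t$.
	This confines $\xi$ to a fixed slab of thickness $2t$.
	Let $V$ be the $(d-1)$-dimensional volume of an equatorial disk of the ball, with $V=1$ if $d=1$.
	The slab meets the ball in a set of volume at most $2tV$.
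	The ball contains two cones of height $\sigma$ over that disk, so its volume is at least $2\sigma V/d$.
	The probability is therefore at most $dt/\sigma=144\,d\,n^22^{-\chi}\leq\delta/M$.
\end{proof}

\section{Discussion of the main results}\label{sec:discussion}

\subsection*{About the original statements}

\citet{cb} set $\ell=2L$ and $\hat\rho=\rho+L\sqrt K$.
One of their conditions on the tolerance is $\epsilon\leq L^2/\hat\rho$.
A $\rho$-Lipschitz Hessian is also $\hat\rho$-Lipschitz, so our theorems apply with $\hat\rho$ in place of $\rho$.
Then \eqref{eq:T} gives $T\leq2(T_1+T_0)$, where
\begin{align*}
	T_1=\Delta\frac{\hat\rho^{1/4}\ell^{1/2}}{\epsilon^{7/4}}, && T_0=\frac{\ell^{1/2}}{(\hat\rho\epsilon)^{1/4}}.
\end{align*}

Their Theorem~1.6 takes $\Delta_f\geq\max(\Delta,\sqrt{\epsilon^3/\hat\rho})$.
It asks for an $\epsilon$-FOCP which is an $(\epsilon,\sqrt{\hat\rho\epsilon})$-SOCP with probability at least $1-2\delta$, within $O(T_1\log^6B+T_0\log B)$ queries, where
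\begin{align*}
	B=\frac{d^{1/2}\ell^{3/2}\Delta_f}{(\hat\rho\epsilon)^{1/4}\epsilon^2\delta}\geq\frac{2d^{1/2}L\Delta_f}{\epsilon^2\delta}\geq2.
\end{align*}
The argument of our logarithm is at most $B^2$.
Thus Theorem~\ref{thm:socp} achieves this within $O((T_1+T_0)\log B)$ queries.

Their Theorem~1.3 asks for an $\epsilon$-FOCP within $O(T_1\log^6(16\ell/\sqrt{\hat\rho\epsilon}))$ queries.
If $\epsilon^3\leq\hat\rho\Delta^2$, then $T_0\leq T_1$ and Theorem~\ref{thm:focp} achieves this within $O(T_1)$ queries.
If instead $\epsilon^3>\hat\rho\Delta^2>0$, we apply Theorem~\ref{thm:focp} with the larger Lipschitz constant $\epsilon^3/\Delta^2$ and get $O(1+\sqrt{L\Delta}/\epsilon)$ queries.
(If $\Delta=0$, then $x_0$ is a minimizer.)
In all cases,
\begin{align*}
	O\big(T_1+1+\sqrt{L\Delta}/\epsilon\big)
\end{align*}
queries suffice.
The lower-order term is absent from the printed statement, but it cannot be omitted.
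Indeed, a convex quadratic on a Euclidean space, if bounded below, satisfies the assumptions for every $\rho>0$, and the printed bound tends to zero as $\rho\to0$.
Yet, on such quadratics in high dimension, deterministic first-order methods need at least $\sqrt{L\Delta}/(4\epsilon)$ iterates in the worst case \citep[Thm.~1 and Prop.~1]{carmon2021}.

What we recover are the complexity theorems, which assert that suitable algorithms exist.
We do not reanalyze the particular algorithms of Criscitiello and Boumal.
Their regularity theorem for pullbacks is neither used nor reproved.

\subsection*{About curvature}

The bound $K$ affects only the finite-difference step $h$.
That step is small when $C_x$ or $2^\chi$ is large.
This costs nothing in the exact oracle model of both papers, but it would matter with noisy gradients.

If parallel transport is available, one can use $P_s^*\grad f(\Exp_x(s))$ instead of $\nabla\hat f_x(s)$ in \eqref{eq:fd}, with $h=\omega/\rho$.
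Then \eqref{eq:fderror} follows directly from \eqref{eq:taylor1}.
With that oracle, Lemma~\ref{lem:geometry} is unnecessary and both theorems hold on every complete manifold.

\section{Conclusions and perspectives}

Accelerated rates for non-convex problems on manifolds follow from Taylor's inequalities along geodesics and three summations of the recurrence \eqref{eq:rec}.
With exact gradients, curvature has no effect on the resulting query count.
It would be interesting to know how much gradient noise a method can tolerate while keeping that property.

\appendix
\section{General retractions}\label{app:retractions}

This appendix is not needed for Theorems~\ref{thm:focp} and~\ref{thm:socp}.
\citet[Thms.~5.1 and~6.1]{cb} also allow a general retraction, that is, a smooth map $\Retr\colon\T\calM\to\calM$ with $\Retr_x(0)=x$ and $\D\Retr_x(0)=\mathrm{Id}$.
They then place hypotheses directly on $\hat f_x=f\circ\Retr_x$, and also guarantee that the output is no worse than $x_0$.
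Their assumptions A2 and A3 imply the following one, with $(L,\rho)$ standing for their $(\ell,\hat\rho)$.

\begin{assumption}\label{assu:retr}
	We have $f\geq\flow$, and there are constants $L,\rho,b>0$ such that:
	\begin{enumerate}
		\item $\hat f_x(s)\leq f(x)+\inner{\grad f(x)}{s}+\frac L2\|s\|^2$ for all $(x,s)\in\T\calM$.
		\item If $\|\grad f(x)\|\leq Lb/2$ and $\|s\|\leq b$, then $\|\nabla^2\hat f_x(0)\|\leq L$, $\|\nabla^2\hat f_x(s)-\nabla^2\hat f_x(0)\|\leq\rho\|s\|$, and the singular values of $\D\Retr_x(s)$ are at least $1/2$.
		\item The tolerance satisfies $\kappa:=L/\sqrt{\rho\epsilon}\geq2$ and $\epsilon\leq b^2\rho$.
	\end{enumerate}
\end{assumption}

\begin{theorem}
	Under Assumption~\ref{assu:retr}, a deterministic algorithm finds an $\epsilon$-FOCP $y$ with $f(y)\leq f(x_0)$ using $O(T+\sqrt\kappa\log\kappa)$ function values, pullback gradients and retractions.
	With $\delta$ and $\Delta_f$ as in Theorem~\ref{thm:socp}, a randomized algorithm finds such a point within the budget of that theorem, and ensures $\lmin(\nabla^2\hat f_y(0))\geq-\sqrt{\rho\epsilon}$ with probability at least $1-\delta$.
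\end{theorem}
\begin{proof}
	Suppose $\|\grad f(x)\|\leq Lb/2$, and take $H=\nabla^2\hat f_x(0)$ and $h=\omega/\rho$.
	Both $h$ and $2r$ are at most $b$.
	Taylor's theorem for $\hat f_x$ gives \eqref{eq:fderror}.
	For $\|s\|\leq b$ it also gives \eqref{eq:taylor0}, and \eqref{eq:taylor1} with $\nabla\hat f_x(s)$ in place of the transported gradient.
	So Lemma~\ref{lem:main} and Propositions~\ref{prop:step} and~\ref{prop:fail} hold at $x$.
	The only change is that the singular value bound doubles the gradient estimate, to $8\gamma r\leq\epsilon$.
	Their proofs remain valid if $r$ is decreased, with $R_k$, $\sigma$ and $\scE$ adjusted accordingly.

	The gradient step $x\gets\Retr_x(-\grad f(x)/L)$ decreases $f$ by at least $\|\grad f(x)\|^2/(2L)$.
	If $\|\grad f(x)\|>Lb/2$, this is at least $Lb^2/8\geq\frac14\sqrt{\epsilon^3/\rho}\geq\scE$.

	\emph{First-order points.}
	Return $x_0$ if it is an $\epsilon$-FOCP.
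	Otherwise take a gradient step, after which the accumulated decrease $A=f(x_0)-f(x)$ is at least $\epsilon^2/(2L)$.
	Then iterate as follows.
	If $\|\grad f(x)\|>Lb/2$, take a gradient step.
	If not, call $\HB(x,\grad f(x))$ with $\chi=1$ and with the radius $r'\leq r$ for which $\scE':=\gamma r'^2/24$ equals $\min(\scE,A/99)$.
	\begin{itemize}
		\item If the flag is $\descent$, move to $\Retr_x(s)$.
		\item If the flag is $\done$ and $\hat f_x(-s)\leq f(x)-\scE'$, move to $\Retr_x(-s)$.
		\item Otherwise, return the $\epsilon$-FOCP $y=\Retr_x(s)$.
	\end{itemize}
	In the last case, the identity $3q(s)+q(-s)=2\inner{g+Hs}{s}$, Lemma~\ref{lem:main} and \eqref{eq:taylor0} give
	\begin{align*}
		3\big(f(y)-f(x)\big)+\big(\hat f_x(-s)-f(x)\big)\leq\left(12+\tfrac13\right)\gamma r'^2=296\,\scE'.
	\end{align*}
	Hence $f(y)\leq f(x)+99\scE'\leq f(x_0)$.
	Every earlier iteration increases $A$ by at least $\min(\scE,A/99)$, and the final value of $A$ is at most $f(x_0)-f(y)+99\scE$.
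	Since $\scE=O(\kappa\epsilon^2/L)$, there are $O(\log\kappa+(f(x_0)-f(y))/\scE)$ iterations.
	Each costs $O(\sqrt\kappa)$ queries.

	\emph{Second-order points.}
	At the point $y$ just found, $\|\grad f(y)\|\leq\epsilon\leq Lb/2$.
	Make one perturbed call to $\HB$ at $y$, with radius $r$ and with $\chi$ as in \eqref{eq:chi}.
	If the flag is $\done$, return $y$.
	Otherwise move to $\Retr_y(s)$, which decreases $f$ by at least $\scE$, and start a new round with the first-order procedure.
	There are at most $1+\Delta/\scE\leq M$ rounds.
	Since $\log\kappa\leq\chi$, their total cost is $O(\chi T)$.
	By Proposition~\ref{prop:fail} and a union bound, the output satisfies $\lmin(\nabla^2\hat f_y(0))>-9\gamma\geq-\sqrt{\rho\epsilon}$ with probability at least $1-\delta$.
\end{proof}

\end{document}
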